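# On the Inheritance of Multiple Knapsack Facets by the Hypergraph Clustering Polytope

Claude

*Autonomous unpublished manuscript*

*Abstract:* Facets of the multiple knapsack polytope are known to carry over to the graph clustering polytope, but not always to the hypergraph clustering polytope. We determine exactly which facets carry over, and how many dimensions the others lose, provided the cut capacities reach an explicit threshold. This threshold cannot be lowered by a constant factor. For facets of a single knapsack it suffices that the cut capacities are at least the maximum degree, and the loss is then a sum of coranks of inclusion matrices. Above the threshold, the loss can be computed in pseudo-polynomial time for inequalities involving a bounded number of modules, and in polynomial time for minimal cover inequalities. In general, deciding inheritance is $\mathcal{NP}$-hard. Under additional assumptions on the nets and capacities, we also give explicit facets that replace a minimal cover inequality when it is not inherited.

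*Key Words:* clustering problem, facet, hypergraph partitioning problem, inclusion matrix, lifting, multiple knapsack problem

## 1 Introduction

This paper is concerned with three polytopes that Ferreira, Grötschel, Martin, Weismantel, Kiefl and Krispenz [FGM93] introduced for the design of main frame computers. Weighted items are placed on modules of limited capacity, and certain sets of items, the nets, have to be wired. The multiple knapsack polytope $MK$ ignores the nets, and the graph clustering polytope $C$ replaces them by edges. The hypergraph clustering polytope $HC$ is closest to the application. It records which nets leave a module and bounds their number by a cut capacity.

Theorem 4.1 of [FGM93] states that every facet of $MK$, other than an assignment constraint, is a facet of $C$. An example in the same paper shows that a facet of $MK$ need not be a facet of $HC$. Later work supplied many inequalities for $MK$ [FMW96] and for capacitated graph partitioning [FMSWW96], but we know of no criterion that tells which facets of $MK$ survive in $HC$. Our aim is to extend the inheritance theorem to $HC$ by means of a necessary and sufficient condition.

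The paper is arranged as follows.

Section 2 defines the polytopes and removes the exception from the theorem of [FGM93]. Section 3 contains the main results. Theorem 3.2 gives the dimension of the face of $HC$ defined by an arbitrary facet of $MK$, if the cut capacities reach an asymptotically sharp threshold. Theorem 3.4 gives a combinatorial formula for facets of a single knapsack, if the cut capacities are at least the maximum degree. In section 4 we show that, above the threshold, the criterion can be checked in pseudo-polynomial time when the inequality involves a bounded number of modules, and in polynomial time for minimal covers. We also prove two complementary hardness results. Section 5 turns minimal cover inequalities into facets of $HC$ when the nets inside the cover form a graph or a hyperforest, subject to capacity and rank conditions.

## 2 The Polytopes

### Notation

Let $N=\{1,\dots,n\}$ be the set of items and $M=\{1,\dots,m\}$, $m\ge2$, the set of modules. The nets are sets $T_t\subseteq N$, $t\in Z=\{1,\dots,z\}$, where $z\ge1$. The weights $f_i$, capacities $F_k$ and cut capacities $S_k$ are positive integers. We assume that $f_i\le F_k$ and $|T_t|\ge2$ for all $i,k,t$. The *maximum degree* $\Delta$ is the largest number of nets containing one item. For $U\subseteq N$ we write $f(U)=\sum_{i\in U}f_i$ and $x(U,k)=\sum_{i\in U}x_{ik}$.

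An *assignment* is a vector $x\in\{0,1\}^{N\times M}$ with

$$\sum_{i\in N}f_ix_{ik}\le F_k\quad(k\in M),\qquad \sum_{k\in M}x_{ik}\le1\quad(i\in N).$$

The inequalities on the right are the *assignment constraints*. As in the polytopes of [FGM93], items may stay unassigned. A pair $(i,k)$ with $x_{ik}=1$ is a *placement*, and $B_k$ denotes the set of items placed on module $k$.

The polytope $MK$ is the convex hull of the assignments. Given a graph $(N,E)$, the polytope $C$ is the convex hull of the 0/1 vectors $(x,\eta)$ such that $x$ is an assignment and

$$x_{ik}+x_{jl}-\eta_{ij}\le1,\qquad x_{ik}+x_{jk}+\eta_{ij}\le2\qquad(ij\in E,\ k\ne l).$$

The polytope $HC$ is the convex hull of the 0/1 vectors $(x,y)$ such that $x$ is an assignment and

$$x_{ik}+x_{jl}-y_{tk}\le1\qquad(t\in Z,\ i,j\in T_t,\ i\neq j,\ k\ne l),\tag{2.1}$$

$$y_{tk}\le x(T_t,k)\le|T_t|-y_{tk}\qquad(t\in Z,\ k\in M),\tag{2.2}$$

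$$\sum_{t\in Z}y_{tk}\le S_k\qquad(k\in M).\tag{2.3}$$

Given an assignment, we call a pair $(t,k)\in Z\times M$

- *cut*, if $T_t$ meets $B_k$ and some $B_l$ with $l\ne k$;
- *open*, if $T_t$ meets $B_k$, meets no other $B_l$, and is not contained in $B_k$.

Constraints (2.1) and (2.2) say that $y_{tk}=1$ for cut pairs, that $y_{tk}$ is arbitrary for open pairs, and that $y_{tk}=0$ otherwise. The polynomial

$$p_{tk}(x):=1-\prod_{i\in T_t}(1-x_{ik})-\prod_{i\in T_t}x_{ik}$$

equals 1 if $(t,k)$ is cut or open, and 0 otherwise.

All three polytopes are full-dimensional. For $HC$ this is seen from the points $0$, $(e_{ik},0)$ and $(e_{ik},e_{tk})$, $i\in T_t$. The linear equations satisfied by a face of a full-dimensional polytope form a vector space whose dimension is the codimension of the face. In particular, the equations of a facet are the multiples of its defining equation.

Let $a^Tx\le\beta$ define a facet of $MK$. A *root* is an assignment with $a^Tx=\beta$. The *defect* of the inequality is

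$$\delta:=\dim HC-1-\dim\{(x,y)\in HC\mid a^Tx=\beta\}.$$

The facet is *inherited* by $HC$ if $\delta=0$. The points listed above show that the constraints $x_{ik}\ge0$ are always inherited. Since $MK$ is down-monotone, every other facet has $a\ge0$ and $\beta>0$.

### The Graph Clustering Polytope

The argument of [FGM93] needs only a small change to cover the assignment constraints.

*Proposition 2.1:* Every inequality that defines a facet of $MK$ defines a facet of $C$.

*Proof:* Let $ij\in E$. The equations $\sum_kx_{ik}=1$ and $\sum_kx_{jk}=1$ are linearly independent, so some root leaves $i$ or $j$ unassigned. At this root $\eta_{ij}$ can take both values. Hence no equation of the face of $C$ involves $\eta$. Every root extends to a point of this face, so its equations are those of the facet of $MK$. ■

## 3 Facets Inherited by the Hypergraph Clustering Polytope

### Arbitrary Facets

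Fix a facet $a^Tx\le\beta$ of $MK$ with $a\ge0$ and $\beta>0$. A placement $(i,k)$ is *idle* if $a_{ik}=0$. Deleting idle placements from a root yields a root. A pair $(t,k)$ is *rigid* if it is open at no root, and $R$ denotes the set of rigid pairs. We set

$$\Lambda:=\Big\{d\in\mathbb R^R\ \Big|\ \sum_{(t,k)\in R}d_{tk}p_{tk}\text{ agrees on the roots with an affine function of }x\Big\}.$$

This space does not depend on the cut capacities. We need three further parameters:

- $\kappa$ is the largest number of cut pairs on one module, taken over all roots without idle placements;
- $r$ is the largest number of rigid pairs on one module;
- $h$ is the largest integer $u\ge1$ with $2^u-u-1\le r$.

Note that $h\le2+\log_2z$. We call a root *small* if it has at most $h$ idle placements and they all lie on the same module. The next lemma shows that small roots determine $R$ and $\Lambda$. The count in part (b) is a variant of the bound of Frankl and Pach on null designs [FP83].

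*Lemma 3.1:*

(a) If $(t,k)$ is not rigid, then it is open at a root that has no idle placement except possibly one of an item of $T_t$. This root is small.

(b) Let $\psi(x)=c^Tx+\sum_{(t,k)\in R}d_{tk}p_{tk}(x)-\gamma$. If $\psi$ vanishes on all small roots, then it vanishes on all roots.

*Proof:* (a) Take a root at which $(t,k)$ is open, and choose $i\in T_t\cap B_k$. Delete all idle placements other than $(i,k)$. The pair remains open.

(b) Suppose not. Among the roots with $\psi\ne0$ choose one, $x^*$, with as few placements as possible, and let $V$ be its set of idle placements. Since $x^*$ is not small, $|V|\ge2$. For $w\in\{0,1\}^V$, let $x(w)$ be the root obtained by deleting the placements $e$ with $w_e=1$. By minimality,

$$\psi(x(w))=\psi(x^*)\prod_{e\in V}(1-w_e).$$

Thus every multilinear monomial in $w$ occurs in $\psi(x(w))$ with a nonzero coefficient.

Let $(t,k)$ be rigid. The product $\prod_{i\in T_t}x_{ik}(w)$ does not depend on $w$. Otherwise $x^*$ would place all of $T_t$ on $k$, one of these placements would be idle, and deleting it would make $(t,k)$ open. The product $\prod_{i\in T_t}(1-x_{ik}(w))$ is either zero or a single monomial, whose variables belong to placements on module $k$. So each rigid pair contributes at most one monomial of degree at least two, and the affine part of $\psi$ contributes none.

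Since the monomial $\prod_{e\in V}w_e$ occurs, all placements in $V$ lie on one module. The $2^{|V|}-|V|-1$ monomials of degree at least two then come from distinct rigid pairs on that module. Hence $|V|\le h$ and $x^*$ is small, a contradiction. ■

*Theorem 3.2:* Let $a^Tx\le\beta$ define a facet of $MK$, with $a\ge0$ and $\beta>0$. Then $\delta\ge\dim\Lambda$. If

$$S_k\ge\min\{z,\ \kappa+h\Delta\}\qquad\text{for all }k\in M,\tag{3.1}$$

then $\delta=\dim\Lambda$. In this case the facet is inherited by $HC$ if and only if the polynomials $p_{tk}$, $(t,k)\in R$, are linearly independent on the roots modulo affine functions.

*Proof:* Consider the triples $(c,d,\gamma)$ such that $d$ is zero outside $R$ and $c^Tx+\sum d_{tk}p_{tk}(x)=\gamma$ on all roots. Their parts $d$ range over $\Lambda$, and the triples with $d=0$ are the multiples of $(a,0,\beta)$. So they form a space of dimension $1+\dim\Lambda$. Each of them gives an equation $c^Tx+d^Ty=\gamma$ of the face of $HC$, because $y_{tk}=p_{tk}(x)$ for rigid pairs at every 0/1 point of that face. Hence $\delta\ge\dim\Lambda$.

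Now assume (3.1), and let $c^Tx+d^Ty=\gamma$ be any equation of the face. Observe that a pair which is cut at a root stays cut after deletion of the idle placements, unless its net contains an item with an idle placement.

Let $(t,k)$ be non-rigid, and take the root of Lemma 3.1(a). Net $t$ belongs to no cut pair, and it contains the item with an idle placement, if there is one. So every module has at most $\min\{z-1,\kappa+\Delta-1\}$ cut pairs. Both values of $y_{tk}$ therefore give points of the face, and $d_{tk}=0$.

At a small root every module has at most $\min\{z,\kappa+h\Delta\}$ cut pairs. Such a root thus extends to a point of the face, and so $c^Tx+\sum d_{tk}p_{tk}(x)=\gamma$ on all small roots. By Lemma 3.1(b) this holds on all roots. Hence $(c,d,\gamma)$ is one of the triples above. ■

The counterexample of [FGM93] exhibits the simplest dependence, a polynomial $p_{tk}$ that is constant on the roots. In the positive direction we obtain the following analogue of their theorem. The *support* of the inequality is the set of items $i$ with $a_{ik}>0$ for some $k$.

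*Corollary 3.3:* Suppose that $S_k\ge\Delta$ for all $k$. A facet of $MK$ with $a\geq0$ and $\beta>0$ is inherited by $HC$ whenever no net contains two items of its support.

*Proof:* Clearly $\kappa=0$. Given $(t,k)$, let $i$ be the item of $T_t$ in the support, or any item of $T_t$ if there is none. Since $\beta>0$, the equation $x_{ik}=0$ is not an equation of the facet, so some root has $x_{ik}=1$. Deleting the other items of $T_t$ from this root makes $(t,k)$ open. Hence $R=\emptyset$ and $h=1$, and Theorem 3.2 applies. ■

### Individual Facets

Consider a facet

$$\sum_{i\in N}a_ix_{i1}\le\beta\tag{3.2}$$

of the single knapsack polytope of module 1, other than the bounds $0\le x_{i1}\le1$. We call it an *individual facet*. It also defines a facet of $MK$ [FMW96]; the proof of Theorem 3.4, read without nets, shows this again.

A set $B\subseteq N$ is *tight* if $f(B)\le F_1$ and $\sum_{i\in B}a_i=\beta$. Neither $x_{i1}=1$ nor $x_{i1}=x_{j1}$, $i\neq j$, is an equation of the facet. This has two consequences.

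(T1) Every item is missed by some tight set.

(T2) For every net, some tight set contains some but not all of its items.

A net is *blocking* if it meets every tight set. Let $Z^*\subseteq Z$ be the set of blocking nets. For $l\ne1$, let $\mathcal U_l$ be the family of all $U\subseteq N$ such that

- $|U|\ge2$ and $f(U)\le F_l$, and
- there is a tight set $B$, disjoint from $U$, such that at most $\min\{S_1,S_l\}$ nets meet both $B$ and $U$.

The *inclusion matrix* $A_l$ has a row for each $t\in Z^*$ and a column for each $U\in\mathcal U_l$. Its entry is 1 if $U\subseteq T_t$ and 0 otherwise. Finally, put

$$g_{tl}:=x(T_t,l)-y_{tl}.$$

*Theorem 3.4:* Let (3.2) be an individual facet, and suppose that $S_k\ge\Delta$ for all $k$. The equations of its face in $HC$ are spanned by $\sum_ia_ix_{i1}=\beta$ and the equations

$$\sum_{t\in Z^*}\lambda_tg_{tl}=0,\qquad l\ne1,\quad\lambda^TA_l=0.$$

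Consequently,

$$\delta=\sum_{l\ne1}\big(|Z^*|-\operatorname{rank}A_l\big),$$

and the facet is inherited if and only if every $A_l$ has linearly independent rows.

*Proof:* Let $c^Tx+d^Ty=\gamma$ be an equation of the face. Placing a tight set $B$ on module 1, leaving all other items unassigned and setting $y=0$ gives a point of the face. After subtracting a multiple of the defining equation, we may therefore assume that $\gamma=0$ and $c_{i1}=0$ for all $i$. If $B$ is chosen for net $t$ as in (T2), then $(t,1)$ is open and $y_{t1}$ can be raised to 1. Hence $d_{t1}=0$ for all $t$.

Fix $l\ne1$. Suppose that $t$ is not blocking. Place a tight set missing $T_t$ on module 1 and a single item of $T_t$ on module $l$. Then $(t,l)$ is open and each module has at most $\Delta-1$ cut pairs. Hence $d_{tl}=0$.

If $t$ is blocking, then $T_t$ meets $B_1$ at every root. So at every 0/1 point of the face, $y_{tl}=1$ exactly when $T_t$ meets $B_l$. This gives

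$$g_{tl}=\max\{|T_t\cap B_l|-1,\,0\}=\sum_{U\subseteq T_t\cap B_l,\ |U|\ge2}(-1)^{|U|}.\tag{3.3}$$

Put $\lambda_t:=-d_{tl}$ for $t\in Z^*$. By (T1) we can place any item $i$ alone on module $l$ and a tight set on module 1. Each module then has at most $\Delta$ cut pairs, so we obtain a point of the face. It shows that $c_{il}=\sum_{t\in Z^*,\,i\in T_t}\lambda_t$. Thus the terms of the equation that belong to module $l$ add up to $G_l:=\sum_{t\in Z^*}\lambda_tg_{tl}$. By (3.3), at every 0/1 point of the face,

$$G_l=\sum_{U\subseteq B_l,\ |U|\ge2}(-1)^{|U|}\sum_{t\in Z^*,\ T_t\supseteq U}\lambda_t.\tag{3.4}$$

Each $U\in\mathcal U_l$ equals $B_l$ at a point of the face that uses only modules 1 and $l$. At this point the equation reads $G_l=0$. Moreover, $\mathcal U_l$ is closed under taking subsets with at least two elements. Induction on $|U|$ in (3.4) now yields $\lambda^TA_l=0$.

Conversely, consider any 0/1 point of the face. The nets meeting both $B_1$ and $B_l$ are counted in (2.3) for both modules. So every subset of $B_l$ with at least two elements belongs to $\mathcal U_l$. By (3.4), $\lambda^TA_l=0$ implies $G_l=0$ on the face.

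The formula for $\delta$ follows, since the vectors $\lambda$ can be read off from the coefficients of $y$. ■

The proof also shows that the rigid pairs are the pairs $(t,l)$ with $t\in Z^*$ and $l\ne1$. As $\kappa=0$, condition (3.1) becomes $S_k\ge\min\{z,h\Delta\}$ for individual facets.

A set $W$ is a *minimal cover* for module 1 if $f(W)>F_1$ and every proper subset of $W$ fits on module 1. Its *minimal cover inequality* is $x(W,1)\le|W|-1$, see [B75].

*Corollary 3.5:* Under the assumptions of Theorem 3.4 the following statements hold.

(a) If any two nets share at most one item, then $\delta$ is the number of pairs $(t,l)$, $t\in Z^*$, $l\ne1$, such that $T_t$ contains no member of $\mathcal U_l$.

(b) If all nets have two items, then $\delta=(m-1)|Z^*|$.

(c) Let (3.2) be the inequality of a minimal cover $W$. Then $t$ is blocking if and only if $|T_t\cap W|\ge2$, and every net contained in $W$ gives a zero row in every $A_l$. If $S_k\ge z$ for all $k$, then

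$$\mathcal U_l=\{U\subseteq N\mid |U|\ge2,\ |U\cap W|\le1,\ f(U)\le F_l\}.$$

*Proof:* In (a) the rows of $A_l$ have disjoint supports. In (b) all rows are zero, since a blocking net is not itself a member of $\mathcal U_l$. For (c), note that every tight set misses exactly one item of $W$, and that all sets $W\setminus\{i\}$, $i\in W$, are tight. ■

In general, the criterion cannot be checked one net at a time.

*Example:* Let $\Gamma$ be a simple graph on a set $W$, and let $N=W\cup\{j\}$. The items of $W$ have weight 2, item $j$ has weight 1, and $F_k=2|W|-1$ for all $k$. Take a net $\{u,v,j\}$ for every edge $uv$ of $\Gamma$, and let $S_k=z$. The minimal cover inequality of $W$ is an individual facet, and $A_l$ is the edge-node incidence matrix of $\Gamma$. So the facet is inherited if and only if every component of $\Gamma$ is a tree or has exactly one cycle, this cycle being odd. ■

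The next example shows that the right-hand side of (3.1) cannot be multiplied by any constant smaller than 1.

*Example:* Fix an integer $u\ge2$ and let $s$ be large. Let $N=W\cup J$, where $W$ consists of $s$ items of weight $u$ and $J$ of $u$ items of weight 1. Set $F_1=us-1$ and $F_l=u$ for $l\ne1$. The minimal cover inequality of $W$ is an individual facet. As nets take the sets $W\cup V$ with $V\subseteq J$, $|V|\ge2$, and all pairs $\{w,j\}$ with $w\in W$, $j\in J$.

Exactly the nets of the first kind are blocking. Thus $r=2^u-u-1$, $h=u$ and $\Delta=s+2^{u-1}-1$. Let all cut capacities equal $S\ge\Delta$. The members of $\mathcal U_l$ are subsets of $J$. If $J\in\mathcal U_l$, then $A_l$ is a nonsingular triangular matrix. Otherwise it has fewer columns than rows. Hence $\dim\Lambda=0$, whereas $\delta=0$ holds if and only if $S\ge u(s-1)+r$. The ratio of this number to $\min\{z,h\Delta\}$ tends to 1 as $s\to\infty$. ■

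## 4 Deciding Inheritance

### Algorithms

The criteria of section 3 refer to exponentially many roots or columns. Only their linear span matters, however, and a span can be carried through a dynamic program. This technique is due to Raz and Shpilka [RS05], and a weighted form underlies the rank based approach of [BCKN15]. For a related computation of face dimensions from decision diagrams, see [CC26].

*Lemma 4.1:* Consider an acyclic digraph with a source, in which every arc has an integer length and a label in $\{0,1\}^q$. Define the label of a path as the componentwise product of its arc labels. In polynomial time one can compute, for every node $v$, a set $\mathcal P_v$ of at most $q$ paths from the source to $v$ with the following property. The label of any path $P$ from the source to $v$ is a linear combination of labels of paths in $\mathcal P_v$ that are not longer than $P$.

*Proof:* Store the empty path at the source, and process the nodes in topological order. The candidates at $v$ are the paths of $\mathcal P_u$ extended by an arc from $u$ to $v$, over all arcs entering $v$. Multiplication by an arc label is a linear map, so by induction the set of candidates has the stated property. Scan the candidates in order of nondecreasing length. Keep a candidate if its label is not in the span of the labels already kept. ■

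*Theorem 4.2:* Let $a^Tx\le\beta$ be a facet of $MK$ with nonnegative integer coefficients that involves $\mu$ modules, and suppose that (3.1) holds. Then $\delta$ can be computed in time polynomial in the input length and $(1+\max_kF_k)^{\mu+1}$.

*Proof:* Let $M_0$ be the set of modules involved. Every small root uses only the modules of $M_0\cup\{l\}$ for some $l\in M$. For each $l$ we build a digraph whose nodes record the number of items processed and the current loads of these modules. An arc either leaves the next item $i$ unassigned, at length 0, or places it on a module $k\in M_0\cup\{l\}$ where it fits, at length $-a_{ik}$. The last layer is joined to a sink. The paths from source to sink of length at most $-\beta$ correspond to the roots that use only $M_0\cup\{l\}$.

Consider the functions $1$, $x_{ik}$ and, for all $(t,k)\in Z\times M$,

$$\varphi^1_{tk}=\prod_{i\in T_t}(1-x_{ik}),\qquad \varphi^2_{tk}=\prod_{i\in T_t}x_{ik},$$

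$$\varphi^3_{tk}=\prod_{i\in T_t}\Big(1-\sum_{k'\ne k}x_{ik'}\Big),\qquad\varphi^4_t=\prod_{i\in T_t}\Big(1-\sum_{k'\in M}x_{ik'}\Big).$$

Each of them is a product over the items of 0/1 factors, each factor depending only on the decision for one item. So we can label the arcs in such a way that the label of a path lists the values of all these functions. Applying Lemma 4.1 for every $l$, we obtain a set $X$ of polynomially many roots whose labels span the labels of all small roots.

The indicator of "$(t,k)$ is open" is $\varphi^3_{tk}-\varphi^2_{tk}-\varphi^4_t$, and $p_{tk}=1-\varphi^1_{tk}-\varphi^2_{tk}$. Both are linear functions of the label. By Lemma 3.1(a), a pair is therefore rigid if and only if it is open at no root in $X$. By Lemma 3.1(b), a function $\psi$ as in that lemma vanishes on all roots if and only if it vanishes on $X$. Gaussian elimination now gives $\dim\Lambda$, which equals $\delta$ by Theorem 3.2. ■

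For the inequalities most often used in practice, the dependence on the capacities can be removed.

*Theorem 4.3:* Let (3.2) be an individual facet with integer coefficients, and suppose that (3.1) holds.

(a) If (3.2) is a minimal cover inequality, then $\delta$ can be computed in polynomial time.

(b) If $F_l\ge h\max_if_i$ for all $l\ne1$, then $\delta$ can be computed in time polynomial in the input length and $\beta$.

*Proof:* By Theorem 3.2 we may replace every $S_k$ by $z$. By Theorem 3.4 it then suffices to find $Z^*$ and the ranks of the matrices $A_l$. We build a column $U$ item by item. An arc that puts item $i$ into $U$ is labelled with the incidence vector of the blocking nets containing $i$. All other arcs are labelled with the all-ones vector. The label of a path is then the column of $U$.

(a) Corollary 3.5(c) describes $Z^*$ and $\mathcal U_l$. Let the nodes record the number of items processed, $|U\cap W|\in\{0,1\}$ and $\min\{|U|,2\}$, and let the length of a path be $f(U)$. The columns of $A_l$ are the labels of the complete paths with $|U|\ge2$ and length at most $F_l$. Lemma 4.1 yields their span.

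(b) Replacing $F_l$ by $f(N)$ for all $l\ne1$ changes neither the rigid pairs nor the small roots. By Lemma 3.1(b) it does not change $\Lambda$. After this replacement, $\mathcal U_l$ consists of all sets with at least two items that miss some tight set.

The standard dynamic program over the values $0,\dots,\beta$ decides whether a net is blocking. For the columns we build a set $B$ together with $U$, putting each item into $B$, into $U$, or into neither. The nodes record the number of items processed, $\sum_{i\in B}a_i\le\beta$ and $\min\{|U|,2\}$, and the length is $f(B)$. The columns are the labels of the complete paths with $\sum_{i\in B}a_i=\beta$, $|U|\ge2$ and length at most $F_1$. Again Lemma 4.1 applies. ■

### Hardness

Recognizing facets of the knapsack polytope is $D^p$-complete [CZ22]. Our question is different, since the inequality is already known to be a facet. The next theorem shows that, unless $\mathcal P=\mathcal{NP}$, Theorem 4.2 cannot be made polynomial and its threshold cannot be lowered by a constant factor. As in [CZ22], the first reduction uses auxiliary items to fill a knapsack exactly.

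*Theorem 4.4:* Deciding whether a given individual facet is inherited by $HC$ is $\mathcal{NP}$-hard for $m=2$ in each of the following cases.

(a) There is a single net and $S_1=S_2=1$, so that (3.1) holds.

(b) All weights are 1 or 3, $F_1,F_2\le3n$, the coefficients $a_i$ are 0 or 1, and $S_1=S_2\ge(1-\varepsilon)h\Delta$, where $0<\varepsilon\le\frac12$ is fixed.

*Proof:* (a) We reduce from SUBSET SUM, with positive integers $\sigma_1,\dots,\sigma_q$ and target $b>0$. Let $K=2^\nu$, with $\nu\ge2$ minimal such that $K>b+\sum_j\sigma_j$. The items are

- $q$ items of weights $\sigma_1,\dots,\sigma_q$;
- $11\nu$ *fillers* of weight $K$;
- for each $e=0,\dots,\nu-1$, three *digits of kind $e$*, of weight $2K+2^e$.

Set $F_1=6\nu K+b$ and $F_2=3K$. The only net consists of all digits.

We claim that $\sum_if_ix_{i1}\le F_1$ is an individual facet. Let $A,A'$ be sets of the same weight, at most $3\nu K$. Suppose that $A\cup A'$ contains at most $5\nu$ fillers and at most two digits of each kind. Then one set, disjoint from $A\cup A'$, completes both to tight sets. Indeed, the missing weight is at least $3\nu K$. Its residue modulo $K$ is produced by digits of distinct kinds, of total weight less than $3\nu K$, and the rest by at most $6\nu$ fillers. In particular, tight sets exist.

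Let $\sum_{i\in B}c_i=\gamma$ for all tight sets $B$. Then any such sets $A,A'$ have the same $c$-value. It follows that all fillers have the same coefficient $c_0$, and that all digits of kind $e$ have the same coefficient, say $2c_0+\theta_e$. We make three more comparisons.

- Two digits of kind $e<\nu-1$ against one digit of kind $e+1$ and two fillers give $2\theta_e=\theta_{e+1}$.
- Two digits of kind $\nu-1$ against five fillers give $2\theta_{\nu-1}=c_0$. Hence $\theta_e=2^ec_0/K$ for all $e$.
- If $\sigma_j$ has $u$ ones in its binary expansion, compare the corresponding $u$ digits with item $j$ and $2u$ fillers. This gives $c_j=\sigma_jc_0/K$.

So $(c,\gamma)$ is a multiple of $(f,F_1)$, and the claim follows.

No two digits fit together on module 2. By Theorem 3.4, the facet is inherited if and only if the net is not blocking, that is, if and only if some tight set contains no digit. Since $b<K$ and $\sum_j\sigma_j<K$, this happens exactly when some of the $\sigma_j$ sum to $b$.

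(b) We reduce from CLIQUE, with a graph $(W,E)$ and a clique size $q$, $3\le q<|W|$. The items are the nodes of $W$, of weight 3, and two items $i,j$ of weight 1. Put $\beta=|W|-q$, $F_1=3\beta+1$ and $F_2=3$. The tight sets of $x(W,1)\le\beta$ are the $\beta$-subsets of $W$, with at most one of $i,j$ added. So this inequality is an individual facet.

The nets are $N$ and, for each $uv\in E$, the sets $\{i,u,v\}$ and $\{j,u,v\}$. Only $N$ is blocking, so $h=2$. Put

$$S_1=S_2=1+2\Big(|E|-\binom q2\Big).$$

By first adding polynomially many isolated edges to the graph, we can ensure that $\Delta=|E|+1$ and $S_1\ge(1-\varepsilon)\,2\Delta\ge\Delta$.

The only set of at least two items that fits on module 2 is $\{i,j\}$. By Theorem 3.4, the facet is inherited if and only if $\{i,j\}\in\mathcal U_2$. For a $\beta$-subset $B$ of $W$, the number of nets meeting both $B$ and $\{i,j\}$ is $1+2(|E|-e_B)$, where $e_B$ is the number of edges inside $W\setminus B$. This number is at most $S_1$ exactly when $W\setminus B$ is a clique of size $q$. ■

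## 5 Repairing Minimal Cover Inequalities

By Corollary 3.5(c), each net inside a minimal cover costs $m-1$ dimensions. Theorem 3.4 also identifies the terms that can be added to regain them, namely the $g_{tl}$. Attaching a tree to a cover is an idea of Johnson, Mehrotra and Nemhauser [JMN93], who used it for a single cluster with product variables. The inequalities below are counterparts for $HC$.

Let $W$ be a minimal cover for module 1, and let $Z_W$ be the set of nets contained in $W$. A set of nets is a *hyperforest* if its item-net incidence graph has no cycle.

*Theorem 5.1:* For every hyperforest $\tau\subseteq Z_W$, the inequality

$$x(W,1)+\sum_{t\in\tau}\Big(1-\frac1{|T_t|}\Big)\sum_{l\ne1}\big(x(T_t,l)-y_{tl}\big)\le|W|-1\tag{5.1}$$

is valid for $HC$.

Suppose, moreover, that the minimal cover inequality of $W$ is an individual facet, and that $F_k\ge F_1$ and $S_k\ge z$ for all $k$. Suppose also that in each $A_l$ the rows indexed by $Z^*\setminus Z_W$ are linearly independent, as is the case if all nets have two items. Then (5.1) defines a facet of $HC$ in each of the following cases.

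(i) $\tau=Z_W$, and $W$ itself is not a net.

(ii) $Z_W$ is the edge set of a simple graph on $W$, and $\tau$ is a maximal forest of this graph, but not a Hamiltonian path whose ends are adjacent.

*Proof:* Consider a 0/1 point of $HC$ and put $U=W\setminus B_1$. This set is nonempty, and $x(W,1)=|W|-|U|$. Let $t\in\tau$. If $T_t\subseteq U$, then $\sum_{l\ne1}g_{tl}\le|T_t|$. Otherwise $T_t$ meets $B_1$, so $y_{tl}=1$ whenever $T_t$ meets $B_l$, $l\ne1$. In both cases the term of $t$ in (5.1) is at most $\max\{|T_t\cap U|-1,0\}$. Counting edges in the incidence forest restricted to $U$ gives

$$\sum_{t\in\tau}\max\{|T_t\cap U|-1,\,0\}\le|U|-1.$$

This proves validity.

Now make the additional assumptions. By Theorem 3.4 and Corollary 3.5(c), the equations of the face of the cover inequality are spanned by $x(W,1)=|W|-1$ and the equations $g_{tl}=0$, $t\in Z_W$, $l\ne1$. In particular, this face lies in the face of (5.1). Every equation of the latter is therefore a multiple of its defining equation plus an equation

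$$\sum_{l\ne1}\sum_{t\in Z_W}\lambda_{tl}g_{tl}=0.\tag{5.2}$$

It remains to show that (5.2) holds on the face of (5.1) only if $\lambda=0$.

For $t\in Z_W$, let $P_t=T_t$ in case (i). In case (ii), let $P_t$ be the node set of the path in $\tau$ joining the two items of $T_t$. In both cases $P_t$ is a proper subset of $W$ containing $T_t$, and it has three properties:

- every net of $Z_W$ is contained in $P_t$ or has at most one item in it;
- the numbers $|T_{t'}|-1$, over the nets $t'\in\tau$ contained in $P_t$, sum to $|P_t|-1$;
- every net $t'\in Z_W\setminus\{t\}$ contained in $P_t$ satisfies $|P_{t'}|<|P_t|$.

Fix $l\ne1$. Place $P_t$ on module $l$ and $W\setminus P_t$ on module 1, and let $y$ be the indicator of the cut pairs. This is a point of $HC$. For $t'\in Z_W$ we have $g_{t'l}=|T_{t'}|$ if $T_{t'}\subseteq P_t$, and all other terms $g$ in (5.2) vanish. By the second property, the point satisfies (5.1) with equality. Hence

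$$\sum_{t'\in Z_W,\ T_{t'}\subseteq P_t}|T_{t'}|\,\lambda_{t'l}=0.$$

By the third property, induction on $|P_t|$ gives $\lambda_{tl}=0$. ■

We close by noting what remains unsettled. For facets involving several modules and cut capacities below (3.1), Theorem 3.2 gives only a lower bound on the defect. We do not know whether the exponential dependence on $\mu$ in Theorem 4.2 can be avoided for data given in unary. Finally, explicit facets replacing a non-inherited inequality have been obtained here only for the minimal covers of Theorem 5.1.
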